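# Tight hardness and approximation bounds for worst-case verification of weighted causal DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventions needed to orient a causal graph rarely all cost the same. For this setting, Choo and Shiragur proposed measuring adaptive search against $\overline{\nu}^{\max}$, the largest verification cost of any DAG in the Markov equivalence class, and asked for an efficient algorithm to compute it. We show that none exists unless P = NP: the problem is strongly NP-hard, even when the essential graph is complete. We then determine how well the benchmark can be approximated. On every essential graph, a $(1-\varepsilon)$-approximation can be found in time $2^{\widetilde{O}(1/\sqrt{\varepsilon})}\cdot\mathrm{poly}(n)$. Under the Exponential Time Hypothesis, the square root cannot be replaced by any smaller power.

## 1 Introduction

Under the usual assumptions of causal sufficiency, faithfulness and unlimited samples, observational data identify a causal DAG $G^*$ only up to its Markov equivalence class $[G^*]$. The remaining edges must be oriented by interventions. A standard yardstick for this task is the *verification cost* $\overline{\nu}(G^*)$, the least that an experimenter who has guessed $G^*$ must pay to confirm the guess [SMG+20, CSB22].

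When vertices have different costs, Choo and Shiragur [CS23b] showed that every search algorithm can be forced to pay $\Omega(n)$ times this amount. They therefore introduced the benchmark
$$\overline{\nu}^{\max}(G^*)=\max_{G\in[G^*]}\overline{\nu}(G)$$
and gave a search algorithm that pays $O(\log^2 n)$ times it. Unlike $\overline{\nu}(G^*)$, the benchmark is determined by what is known before any experiment is run. One would like to compute it, to certify that a budget is too small or to find a worst-case instance. This is the third open problem of [CS23b].

**Problem setup.** We are given an essential graph $\mathcal E(G^*)$ and nonnegative rational vertex costs, and we want to compute $\overline{\nu}^{\max}(G^*)$.

There are reasons to expect an efficient algorithm. The verification cost of any single DAG is computable in polynomial time [CSB22], and so is the number of DAGs in the class [WBL21]. On a complete graph, even the optimal worst-case cost of deterministic atomic search is easy: it is the total cost of all vertices except the costliest. (An adversary can declare each queried vertex to be the earliest remaining one, which forces $n-1$ queries.) Nevertheless, the benchmark is hard to compute on these same graphs.

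**Contributions.**

1. We prove that computing $\overline{\nu}^{\max}$ is strongly NP-hard on complete graphs.
2. Under the Exponential Time Hypothesis (ETH), we rule out $(1-\varepsilon)$-approximation in time $2^{O((1/\varepsilon)^{1/2-\delta})}\mathrm{poly}(n)$ for every $\delta>0$.
3. We give an approximation scheme for all essential graphs that matches the exponent $1/2$.
4. We give exact algorithms for several special cases, including a polynomial-time algorithm for unit costs.

**Outline of paper.** Section 2 covers notation and earlier work. Section 3 states the theorems, and Section 4 explains the ideas and the main lemmas. Appendix A lists the published results we use. Appendix B contains the proofs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The cost of vertex $v$ is $w(v)$, and $w(S)=\sum_{v\in S}w(v)$. Running times omit factors polynomial in the bit length of the costs.

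### 2.1 Graph preliminaries

For a vertex set $X$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. A set $S$ is a *minimal separator* of $H$ if at least two components $Y$ of $H-S$ have $N(Y)=S$.

In a DAG, $\mathrm{Pa}(v)$ is the parent set of $v$, and a *v-structure* is a vertex together with two nonadjacent parents. The class $[G^*]$ consists of the DAGs that share the skeleton and v-structures of $G^*$. The essential graph $\mathcal E(G^*)$ directs exactly the edges on which all of them agree. The components of its undirected part are its *chain components*. An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

### 2.2 Interventions and verifying sets

An atomic intervention on $v$ costs $w(v)$ and reveals the directions of the edges at $v$. A set of interventions *verifies* $G$ if its outcomes under $G$ exclude every other member of $[G]$. The least cost of such a set is $\overline{\nu}(G)$.

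**Theorem 1 ([CSB22]).** *The covered edges of $G$ form a forest, and $\overline{\nu}(G)$ is the minimum cost of a vertex cover of this forest.*

We work with the dual problem. A *packing* assigns nonnegative numbers to edges so that the numbers at each vertex $v$ sum to at most $w(v)$. Its *value* is the sum over all edges. Forests are bipartite, so LP duality and total unimodularity give the following.

**Lemma 2.** *$\overline{\nu}(G)$ is the maximum value of a packing on the covered edges of $G$. If the costs are integers, some maximum packing is integral.*

### 2.3 Related work

Choo and Shiragur [CS23b] bound $\overline{\nu}^{\max}$ from below by ordering cliques by cost. On a complete graph, their bound is $\frac12(w(V)-\max_v w(v))$. For unit costs, all DAGs in a class have verification costs within a factor two of each other [CGB23]. Hardness is known for non-adaptive design with a limited number of interventions [LKDV18]. It is also known for off-target interventions, where verifying a single DAG already encodes set cover [CSU24]. We know of no earlier hardness result or approximation scheme for $\overline{\nu}^{\max}$ with vertex costs.

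Our proofs borrow several ideas.

- The recursion over cliques and separators follows the counting algorithm of [WBL21].
- Chen, Tao and Verschae [CTV22] found the same $\sqrt{1/\varepsilon}$ threshold for a load balancing problem. We share their plan of encoding gap satisfiability in integers of almost linear size. Our encoding combines Behrend's squared-norm coordinate [Beh46] with routing through intermediate points [VB81].
- On complete graphs, our problem concerns alternating partial sums, as in the alternating stock size problem [NRS18]. There the signs of the numbers are given, whereas our reduction has to force them.
- Correcting a sum with differences of nearby numbers is familiar from number partitioning and dense subset sum [KK82, GM91].

## 3 Results

Our first result answers the question of [CS23b] in the negative.

**Theorem 3.** *Deciding whether $\overline{\nu}^{\max}(G^*)$ reaches a given threshold is NP-complete. This holds even if $\mathcal E(G^*)$ is a complete graph and the costs are positive integers bounded by a polynomial in $n$.*

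Unless P = NP, this also excludes pseudo-polynomial algorithms and fully polynomial approximation schemes. The next two theorems locate the true dependence on the accuracy.

**Theorem 4.** *Assume ETH and fix $\delta\in(0,1/2)$. No algorithm approximates $\overline{\nu}^{\max}(G^*)$ within a factor $1\pm\varepsilon$, for all given $\varepsilon$, in time $2^{O((1/\varepsilon)^{1/2-\delta})}\mathrm{poly}(n)$. This holds even on complete graphs.*

**Theorem 5.** *Given any essential graph, costs, and $\varepsilon\in(0,1/2)$, one can deterministically find $G\in[G^*]$ with $\overline{\nu}(G)\ge(1-\varepsilon)\,\overline{\nu}^{\max}(G^*)$ in time $2^{O(\varepsilon^{-1/2}\log^3(1/\varepsilon))}\mathrm{poly}(n)$.*

For polynomially bounded integer costs, hardness requires both large cliques and many different costs.

**Theorem 6.** *Suppose the costs are integers at most $U$ and take $d$ distinct values, and cliques in chain components have at most $\omega$ vertices. Then $\overline{\nu}^{\max}(G^*)$ can be computed exactly in time $\min\{2^{\omega},(n+1)^d\}\cdot\mathrm{poly}(n,U)$.*

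**The generalized cost objective.** [CS23b] also allow interventions on up to $k$ vertices and charge $\alpha\, w(\mathcal I)+\beta|\mathcal I|$ for a set $\mathcal I$ of interventions. Every verifying set must still touch all covered edges [CSB22], so this benchmark lies between $\alpha\overline{\nu}^{\max}$ and $\alpha\overline{\nu}^{\max}+\beta n$. Our reduction has an additive gap of $\Omega(n)$. After multiplying its costs by a constant, we get the same hardness results for all fixed $\alpha>0$, $\beta\ge0$ and every $k$.

## 4 Techniques

### 4.1 Hardness on complete graphs

A DAG on a complete graph is an ordering $v_1,\dots,v_n$, and its covered edges join consecutive vertices. Sorting by cost need not be the worst case: the cost sequence $4,3,2,1$ has verification cost $4$, while $1,3,4,2$ has verification cost $5$.

Given a packing, let $x_i$ be the number on $v_iv_{i+1}$, with $x_0=x_n=0$. The *slack* of $v_i$ is $\rho_i=w(v_i)-x_{i-1}-x_i\ge0$. For a maximum packing, $\sum_i\rho_i=w(V)-2\overline{\nu}(G)$. Telescoping gives
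$$\sum_{l=i}^{j}(-1)^{l-i}w(v_l)=x_{i-1}+(-1)^{j-i}x_j+\sum_{l=i}^{j}(-1)^{l-i}\rho_l. \tag{1}$$

When the total slack is small, we use (1) twice. On the whole ordering, a parity obstruction lets us prescribe which vertices take odd positions and which take even ones, with few exceptions. Between two cheap vertices, (1) then forces a linear equation among the costs.

We use these equations to encode the following problem. A *demand graph* has a positive integer $c_e$ on each edge and a nonnegative integer $b_v$ on each node. An orientation *satisfies* $v$ if the numbers on the edges entering $v$ sum to $b_v$. The graph is *$\Delta$-bounded* if it has no isolated node and all degrees, $c_e$ and $b_v$ are at most $\Delta$.

**Lemma 7.** *There are constants $\Delta\ge3$ and $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to $\Delta$-bounded demand graphs with $N\le m\,\mathrm{polylog}\,m$ nodes, with the following properties. If the formula is satisfiable, some orientation satisfies every node. Otherwise, every orientation leaves at least $\gamma N$ nodes unsatisfied.*

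Fix this $\Delta$. Call an edge labelling $\phi$ *decodable* if the following holds for every node $v$: any list of at most $\Delta$ edges, repetitions allowed, whose labels sum to $\sum_{e\ni v}\phi(e)$ consists of the edges at $v$, each once. To reach the exponent $1/2$, we need labels of almost linear size. Subdividing the edges makes this possible.

**Lemma 8.** *Fix an integer $t\ge1$ and let $\kappa=\Delta^2+\Delta+2$. Let $F$ have $N$ nodes, with degrees between $1$ and $\Delta$, and replace each edge by a path of $2t+2$ edges. The resulting graph has a decodable labelling by positive integers of size $O(N^{1+\kappa/t})$, computable in polynomial time.*

**Lemma 9.** *Consider a $\Delta$-bounded demand graph with $q$ nodes and a decodable labelling with values in $[R]$. In polynomial time, one can assign positive integer costs of size $O(qR)$ to the complete graph on $n=2\Delta q-1$ vertices so that:*

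1. *If some orientation satisfies every node, then $\overline{\nu}^{\max}=w(V)/2$.*
2. *Some orientation leaves at most $w(V)-2\overline{\nu}^{\max}+2$ nodes unsatisfied.*

The total cost is about $N^3$ and the gap is about $N$. An accuracy of about $N^{-2}$ therefore decides satisfiability.

### 4.2 A matching approximation scheme for cliques

To allow cliques to be glued together later, we add boundary conditions. A *strand* is a sequence of distinct vertices $v_1,\dots,v_\ell$ with *levels* $x_0,\dots,x_\ell\ge0$ such that the *load* $x_{i-1}+x_i$ of each $v_i$ is at most $w(v_i)$. Its *ends* are $x_0$ and $x_\ell$. Its *value* is
$$\sum_{i=0}^{\ell}x_i=\tfrac12\,(x_0+x_\ell+\text{total load}). \tag{2}$$
For a nonempty vertex set $A$, let $M(A,r,s)$ be the largest value of a strand with vertex set $A$, $x_0\le r$ and $x_\ell\le s$.

**Lemma 10.** *Let $r$, $s$ and the costs be integers in $[0,U]$, and let $\varepsilon\in(0,1/2)$. A feasible strand of value at least $(1-\varepsilon)M(A,r,s)$ can be found in time $2^{O(\varepsilon^{-1/2}\log^3(1/\varepsilon))}\mathrm{poly}(|A|,U)$.*

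After rounding, there are two cases for each range $[\eta,2\eta)$ of costs. If it contains $\widetilde O(\varepsilon^{-1/2})$ distinct costs, dynamic programming can track them. Otherwise, its vertices can bridge any two levels below $\eta$ almost without loss. In that case we show that all but eight vertices of cost at most $2\eta$ can be left out of the dynamic program.

### 4.3 Handling general essential graphs

The covered forest of any DAG splits into paths that run through cliques, and only polynomially many cliques need to be considered. Each packing edge belongs to at most two of the corresponding strands, so errors do not accumulate with the depth of the recursion.

**Lemma 11.** *Let the costs be integers in $[0,U]$ and let $0\le\varepsilon<1/2$. Suppose a routine returns a feasible strand of value at least $(1-\varepsilon)M(A,r,s)$ for any clique $A$ in a chain component and any integers $r,s\in[0,U]$. With $\mathrm{poly}(n,U)$ calls and additional time, one can find $G\in[G^*]$ with $\overline{\nu}(G)\ge(1-2\varepsilon)\,\overline{\nu}^{\max}(G^*)$.*

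## 5 Conclusion and future directions

The benchmark $\overline{\nu}^{\max}$ is strongly NP-hard to compute, but it can be approximated to any fixed accuracy in polynomial time. Under ETH, the optimal power of $1/\varepsilon$ in the exponent of the running time is $1/2$. Three questions remain.

1. Can the factor $\log^3(1/\varepsilon)$ in Theorem 5 be removed?
2. Does Theorem 5 extend to the generalized objective when $k\ge2$ and $\beta>0$? For $k=1$, it applies directly with costs $\alpha w+\beta$.
3. Does strong NP-hardness persist when all costs are within a constant factor of each other?

## A Additional known results

**Theorem 12 ([Din07, PY91, IPZ01]).** *In polynomial time, a 3-CNF formula with $m$ clauses can be mapped to one with at most $m\,\mathrm{polylog}\,m$ clauses, three distinct variables per clause, and $O(1)$ occurrences per variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses. Under ETH, 3-SAT cannot be solved in time $2^{o(m)}$.*

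**Theorem 13 ([AMP97, CS23a]).** *Chain components are chordal. The members of $[G^*]$ are obtained by independently giving each chain component an acyclic orientation without v-structures. Vertices of one component have the same parents outside it, and no edge between components is covered.*

By Theorems 1 and 13, $\overline{\nu}^{\max}$ is the sum of its values on the chain components.

**Theorem 14 (see [BP93]).** *A chordal graph has $O(n)$ maximal cliques and minimal separators. All of these are cliques, and they can be listed in polynomial time. Maximum cardinality search may start with the vertices of any clique, and directing edges along its visiting order creates no v-structure.*

## B Deferred proofs

### B.1 Hardness on complete graphs

**Proof of Lemma 7.** Apply Theorem 12. Then use the standard reduction to one-in-three satisfiability. It replaces each clause $x\vee y\vee z$ by the constraints $(\bar x,a,b)$, $(b,y,c)$ and $(c,d,\bar z)$, where $a,b,c,d$ are fresh and each constraint requires exactly one true literal. The fresh variables can be set to meet all three constraints exactly when the clause is true.

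For each variable $x$ with $k_x\ge1$ occurrences, create nodes $x$ and $\bar x$, each with demand $k_x$. Join them by an edge with $c_e=k_x$. For each constraint $C$, create nodes $C$ and $\bar C$ with demands $1$ and $2$. For each literal $\lambda$ in $C$, add *occurrence edges* $\lambda C$ and $\bar\lambda\bar C$ with $c_e=1$. Each of $x$ and $\bar x$ then has $k_x$ occurrence edges.

Given an orientation, call a literal true if the edge $x\bar x$ points to it. A true literal is satisfied exactly when all its occurrence edges leave it, and a false one exactly when they all enter it. So an assignment meeting all constraints gives an orientation satisfying all nodes.

Conversely, if the node $C$ and its three literal nodes are satisfied, then the constraint $C$ is met. Each unsatisfied node thus accounts for $O(1)$ violated clauses. Since $N$ is linear in the number of clauses produced by Theorem 12, the lemma follows. ∎

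**Proof of Lemma 8.** Constants here may depend on $t$. Let $D=\lceil N^{1/t}\rceil$ and identify the nodes of $F$ with distinct points of $[D]^t$.

*Sites.* The path replacing $uv$ consists of two halves with $t+1$ edges each. Number the edges of each half by *stages* $0,\dots,t$, starting from its original node. We choose a point $z\in[D]^t$ for the path. The stage-$j$ edge in the half of $u$ gets the *site*
$$p(e)=(z_1,\dots,z_j,u_{j+1},\dots,u_t),$$
and likewise in the half of $v$.

We choose the points $z$ one path at a time. Call a point *$j$-crowded* if it is already the site of at least $4\Delta(t+1)$ stage-$j$ edges. For uniformly random $z$, the stage-$j$ site in the half of $u$ is uniform among the $D^j$ points that share the last $t-j$ coordinates of $u$. Every stage-$j$ edge at one of these points lies in a half that starts at one of them, so there are at most $\Delta D^j$ such edges. The site is therefore $j$-crowded with probability at most $1/(4(t+1))$.

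By a union bound, some $z$ puts none of the $2t+2$ edges at a point crowded for its stage. We find it by trying all $O(N)$ points. In the end, $O(1)$ edges share any given site and stage, and we distinguish them by serial numbers.

*Labels.* The *tag* $\tau(e)$ of a stage-$j$ edge is a positive integer of size $O(D^2)$. It encodes $j$, the serial number, and coordinates $j$ and $j+1$ of $p(e)$, where these exist. Site and tag together determine the edge.

Let $\phi(e)$ be the integer with mixed-radix digits
$$p_1(e),\dots,p_t(e),\quad\|p(e)\|^2,\quad\tau(e),\tau(e)^2,\dots,\tau(e)^\Delta.$$
Each radix is one more than $\Delta$ times the largest possible value of its digit. Adding at most $\Delta$ labels causes no carry, and $\phi(e)=O(D^{t+\kappa})=O(N^{1+\kappa/t})$.

*Decoding.* Let $e_1,\dots,e_d$ be the edges at a node, and take a list of at most $\Delta$ edges with the same label sum. Pad both lists of tags with zeros to length $\Delta$. Their first $\Delta$ power sums agree, so they are equal as multisets by Newton's identities. We can thus write the second list as $e'_1,\dots,e'_d$ with $\tau(e'_i)=\tau(e_i)$.

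The sums of the sites agree, and so do the sums of their squared norms. With $p=p(e_1)$, this gives
$$\sum_i\|p(e'_i)-p\|^2=\sum_i\|p(e_i)-p\|^2 .$$
At an original node or the midpoint of a path, the right side is zero. Any other node lies between stages $j-1$ and $j$ for some $j$. Then only coordinate $j$ contributes to the right side, and the tags give $p_j(e'_i)=p_j(e_i)$. So no other coordinate contributes to the left side either. In both cases $p(e'_i)=p(e_i)$, and hence $e'_i=e_i$. ∎

**Proof of Lemma 9.** Set
$$\Lambda=\Delta^2+1,\qquad L=\Lambda(R+1),\qquad Z=10\Delta^2L,\qquad K=2\Delta+4.$$
The complete graph has the vertices in the table. Each has a *sign* $\sigma$ and a *code* $g$, and each non-divider has a *payload* $y$. The first three kinds are called *ports*. Put $z=(\Delta-1)Z+y$ for ports, and $z=\Delta Z+y$ for targets and fillers.

| Kind | Number | $y$ | $g$ | $\sigma$ |
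|---|---|---|---|---|
| unmarked port | one per edge $e$ | $L+\Lambda\phi(e)$ | $Kz$ | $+1$ |
| marked port | one per edge $e$ | $L+\Lambda\phi(e)+c_e$ | $Kz$ | $+1$ |
| blank port | $\Delta-\deg v$ per node $v$ | $L$ | $Kz$ | $+1$ |
| target | one per node $v$ | $\Delta L+\Lambda\sum_{e\ni v}\phi(e)+b_v$ | $Kz-1$ | $-1$ |
| filler | $\Delta-2$ per node | $0$ | $Kz$ | $-1$ |
| divider | $q-1$ in total | | $1$ | $-1$ |

There are $n=2\Delta q-1$ vertices, and each gets the cost
$$w=ng-\sigma .$$
Port payloads lie in $[L,2L)$, and target payloads lie in $[\Delta L,2\Delta L)$. Exactly $2q-1$ codes are odd, so the sum of all codes is odd.

*Part 1.* Take an orientation satisfying every node. Give the marked port of each edge to its head and the unmarked port to its tail. Each node now owns a group of $\Delta$ ports, one target and $\Delta-2$ fillers, and this group has $\sum\sigma z=0$.

List each group with ports and non-ports alternating, starting with a port. Concatenate the groups with one divider between consecutive groups. Then $\sigma_i=(-1)^{i-1}$ at every position $i$.

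Inside a group, the running sum of $\sigma z$ is within $2\Delta L<Z/2$ of $(\Delta-j)Z$ after the $j$th port, and of $-jZ$ after the $j$th non-port. A whole group has $\sum\sigma g=1$, which the next divider cancels. Hence $P_i=\sum_{l\le i}\sigma_lg_l$ satisfies $P_i\ge1$ for odd $i$, $P_i\le0$ for even $i$, and $P_n=1$.

Put $x_0=0$ and $x_i=\sigma_i(nP_i-i)$. These numbers are nonnegative, $x_n=0$, and $x_{i-1}+x_i=ng_i-\sigma_i=w(v_i)$. So they form a packing of value $w(V)/2$, and no packing can exceed that.

*Part 2.* Take a costliest ordering and a maximum packing for it. The total slack is $\rho=w(V)-2\overline{\nu}^{\max}$. If $\rho>n-2$ the claim is trivial, so assume $\rho\le n-2$.

Applying (1) to the whole ordering gives
$$\Big|\,n\sum_i(-1)^{i-1}g_i-\sum_i(-1)^{i-1}\sigma_i\Big|\le\rho .$$
The first sum is odd, so the second has absolute value at least $n-\rho$. Thus $(-1)^{i-1}\sigma_i$ takes the same value at all but at most $\rho/2$ *exceptional* positions.

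There are $q-2$ runs between consecutive dividers. Call a run *clean* if neither it nor its two dividers occupy an exceptional position. At least $q-2-\rho$ runs are clean.

Fix a clean run. Its signs alternate, starting and ending with a port, so it has some odd length $\ell=2j+1$. Dividers cost $n+1$, so (1) gives $|\sum\sigma w|\le2(n+1)+\rho\le3n$ over the run. Every non-divider has $|w-nKz|\le n$. Therefore
$$\Big|(\Delta-1-j)Z+\sum\sigma y\Big|=\Big|\sum\sigma z\Big|\le\frac{\ell+3}{K}. \tag{3}$$

Let $h=|\Delta-1-j|$. All payloads are below $2\Delta L$, so (3) gives $hZ\le3\Delta L\ell$. If $h\ge1$, then $\ell\le2\Delta-1+2h\le3\Delta h$, which would give $Z\le9\Delta^2L$. So $h=0$ and the run has exactly $\Delta$ ports. The right side of (3) is now less than $1$, and hence $\sum\sigma y=0$.

The port payloads sum to a number in $[\Delta L,2\Delta L)$, so the run contains exactly one target, say that of $v$. Call such a node $v$ *good*. Both $b_v$ and the sum of $c_e$ over the marked ports of the run are less than $\Lambda$. So $\sum\sigma y=0$ splits into two equations:

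- The labels of the non-blank ports sum to $\sum_{e\ni v}\phi(e)$. By decodability, these ports are one port of each edge at $v$.
- The numbers $c_e$ of the marked ports sum to $b_v$.

Direct each edge at a good node $v$ into $v$ exactly when the run of $v$ contains its marked port. If both endpoints are good, their runs contain different ports of the edge, so the two instructions agree. Direct the other edges arbitrarily. All good nodes are satisfied, and there are at least $q-2-\rho$ of them. ∎

**Proof of Theorems 3 and 4.** Fix $t$, and obtain $F$ from a formula by Lemma 7. By taking a constant number of disjoint copies, we may assume $\gamma N\ge4$. Subdivide $F$ as in Lemma 8 to get $F'$. On the path replacing $e$, every edge gets the number $c_e$ and every inner node gets demand $c_e$.

All inner nodes of a path are satisfied exactly when the path is consistently directed. So an orientation satisfying all of $F$ gives one satisfying all of $F'$.

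Conversely, take any orientation of $F'$ and redirect each path to agree with its first edge. Each changed path contained an unsatisfied inner node, and the change affects at most one original node. We get an orientation of $F$ with no more unsatisfied nodes than before.

Now apply Lemma 9 to $F'$. We have $n=\Theta(N)$ and $w(V)=O(N^{3+\kappa/t})$. If the formula is satisfiable, then $\overline{\nu}^{\max}=w(V)/2$. Otherwise,
$$\overline{\nu}^{\max}\le\frac{w(V)}2-\frac{\gamma N-2}{2}\le\frac{w(V)}2-\frac{\gamma N}{4}.$$
This proves NP-hardness with polynomially bounded costs. The problem is in NP because, by Theorem 1, a DAG serves as a witness.

The two cases are distinguished by an approximation with some $\varepsilon=\Theta(N^{-2-\kappa/t})$. Choose $t$ with $\kappa/t\le2\delta$. Since $(2+2\delta)(\frac12-\delta)\le1-\delta$, an algorithm as in Theorem 4 would solve 3-SAT in time $2^{O(N^{1-\delta})}\mathrm{poly}(m)=2^{o(m)}$. This contradicts ETH. ∎

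### B.2 A matching approximation scheme for cliques

Reversing a strand, cutting it at a level, and joining two strands at equal ends all preserve loads. We allow empty strands, which have one level and no vertices.

A *$\theta$-strand* has both ends at most $\theta$. It is *$\theta$-primitive* if it is nonempty and all its other levels exceed $\theta$. A strand is *odd* or *even* according to its number of vertices. Its *span* is $x_0+x_\ell$ if it is odd, and $|x_0-x_\ell|$ if it is even.

**Lemma 15.** *Consider a $\theta$-primitive strand of span $d$, and let $y\in[0,\theta]$. If it is odd and $y\le d$, it can be given ends $(y,d-y)$. If it is even, it can be given ends $(y,y+d)$. In both cases the loads are unchanged.*

*Proof.* In the even case, first reverse the strand if necessary so that $x_\ell\ge x_0$. Add $(-1)^i(y-x_0)$ to each $x_i$. Inner levels stay nonnegative because $|y-x_0|\le\theta$. ∎

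**Lemma 16.** *Any family of disjoint $\eta$-strands can be rearranged, in polynomial time, into at most three $\eta$-strands with the same loads.*

*Proof.* Cut the strands into $\eta$-primitive ones. We form one strand from each of three classes, using Lemma 15.

- *Odd strands of span at most $\eta$.* Take them by increasing span, starting from level $0$. A strand of span $d$ is entered at some $y\in[0,d]$ and left at $d-y\in[0,d]$.
- *Odd strands of span in $(\eta,2\eta]$.* Take them by decreasing span, starting from level $\eta$. A strand of span $d$ is entered at some $y\in[d-\eta,\eta]$ and left at $d-y\in[d-\eta,\eta]$.
- *Even strands.* Let their spans be $d_1\ge d_2\ge\cdots$. Join them at the levels $0,\ d_1,\ d_1-d_2,\ d_1-d_2+d_3,\dots$, all of which lie in $[0,\eta]$. ∎

Fix $\eta\ge0$. Call a vertex *small* if its cost is at most $2\eta$, and *large* otherwise. A *relaxed solution* partitions $A$ into:

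- a *left* strand, with first level at most $r$ and last level at most $\eta$;
- a *right* strand, with first level at most $\eta$ and last level at most $s$;
- any number of $\eta$-strands.

Its value is the right side of (2), using the first level of the left strand, the last level of the right strand, and all loads. Every small vertex has an adjacent level at most $\eta$. So if a small vertex exists, cutting an optimal strand at that level gives a relaxed solution of value $M(A,r,s)$.

**Lemma 17.** *In some optimal relaxed solution, all but at most eight small vertices form one-vertex $\eta$-strands with load equal to their cost.*

*Proof.* Start with any optimal relaxed solution. By cutting, we may assume that all $\eta$-strands are $\eta$-primitive. We may also assume that all levels of the left strand except its last exceed $\eta$, and that all levels of the right strand except its first do too. The left and right strands then contain at most one small vertex each, and every other strand contains at most two.

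Cutting an $\eta$-strand at all levels at most $2\eta$ would give $2\eta$-primitive *fragments*. We distinguish three *bad* types of fragment:

1. odd, with span in $(2\eta,3\eta]$;
2. odd, with span in $(3\eta,4\eta]$;
3. even, with span in $(\eta,2\eta]$.

Associate with each $\eta$-strand the vector in $\mathbb F_2^3$ that counts its bad fragments by type. The sum of all these vectors equals the sum of at most three of them. Keep those strands, along with the left and right strands. Together they contain at most eight small vertices. Cut all other strands into fragments. Each bad type now occurs an even number of times.

We turn the fragments into $\eta$-strands using Lemma 15 with $\theta=2\eta$. A fragment of span $d$ that is not bad gets ends $(d/2,d/2)$ if it is odd, and $(0,d)$ if it is even. Bad fragments are paired within each type. For a pair with spans $d\ge d'$, we have $d-d'\le\eta$.

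- If both are odd, give them ends $(d-d',d')$ and $(d',0)$, and join them.
- If both are even, give them ends $(0,d)$ and $(d,d-d')$, and join them.

No load has changed. Each small vertex outside the kept strands was a fragment by itself and was not bad, so it is now a one-vertex strand. Setting both its levels to half its cost does not decrease the value. ∎

**Lemma 18.** *Let $J\ge1$ be an integer and $\eta>0$. Suppose $4J2^J$ unused vertices have distinct costs in $[\eta,2\eta)$, all multiples of $4^{-J}\eta$. In polynomial time, any strand end in $[0,\eta]$ can be extended through some of these vertices, with loads equal to their costs, to an end within $2^{-J}\eta$ of $\eta/2$.*

*Proof.* From a level $y\le\eta$, appending vertices of costs $a,a'\ge\eta$ gives the levels $a-y$ and $y+a'-a$. If $|a-a'|\le\eta/2$, we order the pair so that the step is toward $\eta/2$. The new end stays in $[0,\eta]$, and its distance $e$ from $\eta/2$ becomes $\big|e-|a-a'|\big|$.

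We proceed in rounds $j=1,\dots,J$, each with its own $4\cdot2^J$ vertices. In round $j$, split $[\eta,2\eta)$ into $2^j$ windows of length $h=2^{-j}\eta$. If window $i$ contains $n_i$ of the round's costs, let $k_i=\lfloor n_i/2\rfloor$. For each $l\le k_i$, pair its $l$th smallest cost with its $(l+k_i)$th smallest. These differences lie between $k_i4^{-J}\eta$ and $h$.

Since $\sum_ik_i\ge\frac32\cdot2^J$, the Cauchy–Schwarz inequality shows that the differences sum to at least
$$4^{-J}\eta\sum_ik_i^2\ \ge\ 4^{-J}\eta\cdot\frac{(\frac32\cdot 2^J)^2}{2^j}\ >\ 2h .$$

Append all these pairs. By induction, $e\le2h$ at the start of the round. While $e>h$, each pair decreases $e$ by its full difference, so eventually $e\le h$. Later pairs of the round preserve this bound. After round $J$ we have $e\le2^{-J}\eta$. ∎

**Proof of Lemma 10.** It suffices to achieve the ratio $1-13\varepsilon$ when $\varepsilon=4^{-J}$ with $J\ge1$. Write $M=M(A,r,s)$. For fixed vertex sequences, the constraints on levels are totally unimodular. So optimal levels can be taken to be integers, and $M$ is an integer.

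*Step 1: rounding.* No load in an optimal strand exceeds $M$, so capping the costs at $M$ does not change the optimum. We try all caps in $\{0,\dots,U\}$ and keep the best result. We may thus assume that all costs are at most $M$.

List the vertices by increasing cost, and set $x_0=x_\ell=0$ and $x_i=w(v_i)-x_{i-1}$ for $0<i<\ell$. This strand fully loads every vertex but the last. Hence $2M\ge w(A)-M$, that is, $w(A)\le3M$.

For each $i$, round the costs in $[2^i,2^{i+1})$ down to multiples of $\varepsilon2^i$. They remain integers. Scaling an optimal strand shows that the new optimum $M'$ is at least $(1-\varepsilon)M$. Let $W\le3M$ be the new total cost.

*Step 2: choosing $\eta$.* Call $2^i$ *rich* if $[2^i,2^{i+1})$ contains at least $32J2^J+8$ distinct costs. Let $\eta$ be the maximum of $\lfloor\varepsilon W\rfloor$ and all rich numbers.

Large costs lie in $(\varepsilon W,W]$. So there are at most $1/\varepsilon$ large vertices, and their costs meet at most $2J+1$ ranges $[2^i,2^{i+1})$. Each such range has $2^i>\eta$, so $2^i$ is not rich. The number of sub-multisets of the large costs is therefore at most
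$$(1/\varepsilon+1)^{(2J+1)(32J2^J+8)}=2^{O(\varepsilon^{-1/2}\log^3(1/\varepsilon))}.$$

*Step 3: dynamic programming.* If there is no small vertex, we build an optimal strand one vertex at a time. The state is the multiset of costs used so far and the current integer level. This finds $M'$, and we are done.

Otherwise, we compute an optimal relaxed solution of the form in Lemma 17. We try every set of at most eight small vertices and make the other small vertices fully loaded one-vertex strands. On the chosen and large vertices, we run the same dynamic program with one extra move: close the current strand at a level at most $\eta$, and open a new one at a level at most $\eta$. This move must be used at least once. The best solution found has value at least $M'$.

*Step 4: joining the strands.* Suppose first that $\eta=\lfloor\varepsilon W\rfloor$. By Lemma 16, we may assume that there are three $\eta$-strands, possibly empty. Place them between the left and right strands. Lower the eight ends at the four junctions to zero, and join. The value falls by at most $4\eta\le4\varepsilon W$.

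Otherwise $\eta$ is rich. Remove $32J2^J$ one-vertex strands with distinct costs in $[\eta,2\eta)$, and split their vertices into eight equal sets. The pairs used in Lemma 18 do not depend on the end being extended, so we can determine them now and put the unpaired vertices back as one-vertex strands.

Apply Lemma 16 to obtain three $\eta$-strands. Extend each of the eight junction ends by Lemma 18, using its own set. Lower all eight new ends to $\eta/2-2^{-J}\eta$, and join. Since $W\ge32\cdot2^J\eta$, the value falls by at most $8\cdot2^{-J}\eta\le\varepsilon W$.

In both cases, we obtain a feasible strand on all of $A$ with value at least $M'-4\varepsilon W\ge(1-13\varepsilon)M$. ∎

### B.3 Handling general essential graphs

By Theorem 13, it suffices to treat a connected chordal graph $H$.

A *region* is a nonempty connected vertex set $X$ such that $N(X)$ is a clique, possibly empty. An *orientation of $X$* directs the edges meeting $X$ acyclically, so that edges from $N(X)$ point into $X$ and the parents of each vertex of $X$ form a clique. Its covered edges are the covered edges with both endpoints in $X$. The orientations of $V(H)$ are exactly the DAGs in the class.

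Every orientation of $X$ has a unique vertex $u\in X$ with no parent in $X$, its *source*, and $\mathrm{Pa}(u)=N(X)$. To see this, take any such $u$ and an induced path from $u$ whose first edge and inner vertices lie in $X$. Parent sets are cliques, so the whole path is directed away from $u$. Thus every other vertex of $X$ has a parent in $X$. If some vertex of $N(X)$ were not adjacent to $u$, a shortest path to it through $X$ would end with an edge leaving $X$, which is impossible.

A *prefix* of $X$ is a nonempty $A\subseteq X$ such that $S=N(X)\cup A$ is a maximal clique or a minimal separator of $H$. The components $Y_1,Y_2,\dots$ of $H[X\setminus A]$ are components of $H-S$, so they are regions. Call $Y_i$ *full* if $N(Y_i)=S$.

**Lemma 19.** *A prefix $A$, an ordering of $A$, and orientations of the $Y_i$ combine into an orientation of $X$ in which the following edges are covered:*

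1. *the edges between consecutive vertices of $A$;*
2. *the edges from the last vertex of $A$ to the sources of the full $Y_i$;*
3. *the covered edges of the $Y_i$.*

*Conversely, every orientation of $X$ has such a representation in which no other edge is covered.*

*Proof.* Give each vertex of $A$ the parents $N(X)$ and its predecessors in $A$. The source of a full $Y_i$ has parent set $S$. This proves the first claim.

For the converse, let $X_1=X$. Given $X_j$, let $u_j$ be its source and let $S_j=N(X_j)\cup\{u_j\}$, which is a clique. Each component $Y$ of $X_j-u_j$ is a region and inherits an orientation. An edge $u_j\to v$ is covered exactly when $\mathrm{Pa}(v)=S_j$, that is, when $v$ is the source of a component $Y$ with $N(Y)=S_j$.

If there is exactly one such component, call it $X_{j+1}$ and continue. Otherwise, stop with $A=\{u_1,\dots,u_j\}$, so that $S_j=N(X)\cup A$.

If there are at least two such components, then $S_j$ is a minimal separator. If there is none, then $S_j$ is a maximal clique, because any further vertex adjacent to all of $S_j$ would lie in such a component. So $A$ is a prefix. The components set aside at earlier steps are not full, and no covered edge enters them. ∎

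**Proof of Lemma 11.** Let $\widehat M(A,r,s)$ be the value returned by the routine. We use $O(n^2)$ regions: $V(H)$, and the components of $H-S$ for all maximal cliques and minimal separators $S$. In order of increasing $|X|$, and for $r\in\{0,\dots,U\}$, compute
$$f(X,r)=\max\Big\{\widehat M(A,r,s)-s+\sum_if(Y_i,r_i)\Big\}.$$
The maximum is over prefixes $A$ of $X$ and integers $r_i\ge0$ with $s=\sum_ir_i\le U$, where $r_i=0$ unless $Y_i$ is full. An empty maximum is $-\infty$. For each of the $O(n)$ prefixes, the best $r_i$ are found by the usual knapsack recurrence.

For the analysis, attach an extra *entry edge* to the source of each oriented region, and allow packings to use it.

*The value $f(X,r)$ is achievable.* By induction, we construct an orientation of $X$ and a packing of value at least $f(X,r)$ whose entry edge carries at most $r$. Combine the returned strand on $A$ with the solutions for the $Y_i$, using Lemma 19. Put $x_0$ on the entry edge of $X$, and put the inner levels on the path through $A$.

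The entry edges of the full $Y_i$ become the covered edges from the last vertex of $A$. They carry at most $s$ in total. Discard the last level $x_\ell$, and lower these edges by at most $s-x_\ell$ in total so that they sum to at most $x_\ell$. The packing is now feasible, and the total loss is at most $s$.

*The value $f(X,r)$ is nearly optimal.* Suppose an orientation of $X$ has an integral packing of value $P$ whose entry edge carries exactly $r$. We claim that
$$f(X,r)\ge P-\varepsilon(2P-r).$$
Use the converse part of Lemma 19. Let $r_i$ be the number on the covered edge entering $Y_i$, or $0$ if there is none. Let $P_i$ be the value in $Y_i$ including that edge, and let $s=\sum_ir_i\le U$.

The packing gives a strand on $A$ with ends $r$ and $s$. Its value $c$ satisfies $c\ge r+s$ and $P=c-s+\sum_iP_i$. By induction,
$$f(X,r)\ge(1-\varepsilon)c-s+\sum_i\big(P_i-\varepsilon(2P_i-r_i)\big)=P-\varepsilon(2P-c+s)\ge P-\varepsilon(2P-r).$$
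Taking $X=V(H)$ and $r=0$, and applying Lemma 2, completes the proof. ∎

**Proof of Theorem 5.** Treat each chain component $H$ that has an edge separately. Let
$$w^*=\max_{uv\in E(H)}\min\{w(u),w(v)\}.$$
No edge of a packing carries more than $w^*$. So if $w^*=0$, every DAG is optimal. Otherwise, we may cap the costs at $nw^*$ without changing any verification cost.

By Theorem 14, the endpoints of any edge are the first two vertices of some DAG in the class, and the edge is then covered. Hence $\overline{\nu}^{\max}\ge w^*$.

Round the costs down to multiples of $\varepsilon w^*/n$. This lowers the cost of each vertex cover by at most $\varepsilon w^*\le\varepsilon\overline{\nu}^{\max}$. After rescaling, the costs are integers at most $n^2/\varepsilon$. Lemmas 10 and 11 now give a DAG whose verification cost is at least $(1-2\varepsilon)(1-\varepsilon)\overline{\nu}^{\max}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

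**Proof of Theorem 6.** The costs of a clique have at most $\min\{2^\omega,(n+1)^d\}$ sub-multisets. The dynamic program over sub-multisets and integer levels in the proof of Lemma 10 therefore computes $M(A,r,s)$ exactly within the stated time. Apply Lemma 11 with $\varepsilon=0$. ∎
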